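# On Zero-Initialized Attention: The Minimax Price of Learning the Gating Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Zero-initialized attention adds $k$ trainable prompts to a frozen attention head and multiplies their output by a learned scalar gate. Existing theory treats a fixed ground truth and suggests that learning the gate costs nothing. We show that it changes the exponent of the minimax rate. If the gate is known, the centered prompts are estimated at rate $n^{-1/(4k-2)}$. If the gate is known only to lie in a short interval, and the softmax biases have range $1\le\beta\le k$, then up to logarithmic factors the rate is
$$n^{-1/(4k-2+\Theta(\beta+\log k))}.$$
Thus one scalar parameter costs an unbounded number of extra moments, and the exponent depends on the size of the compact parameter space. For every $k\ge2$ and all sufficiently large $\beta$, we also prove the lower bound $n^{-1/(8k-8)}$, which nearly squares the sample complexity.

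## 1 Introduction

LLaMA-Adapter (Zhang et al., 2024) fine-tunes a language model through prompts that have their own softmax and a learned factor $\tanh(\alpha)$. Diep et al. (2025) cast this mechanism as a mixture-of-experts (MoE) regression. For a fixed ground truth they state rates between $n^{-1/2}$ and $n^{-1/4}$ for the prompts, and $n^{-1/2}$ for the gate, up to logarithms. They describe these rates as optimal.

How much of this can hold uniformly over the parameter space? The theory of finite mixtures suggests an answer. A $k$-atomic measure is determined by $2k-1$ moments, which leads to the rate $n^{-1/(4k-2)}$. An additional unknown scalar should cost one more moment, as an unknown common variance does in a Gaussian mixture (Wu and Yang, 2020). We prove that this prediction fails for the gate.

**Contribution.** **(i)** We show that the gate costs $\Theta(\beta+\log k)$ extra moments for $1\le\beta\le k$. The lower bound holds for all estimators, and the upper bound holds for least squares. **(ii)** We show that exponents of the same form govern estimation of the gate when the prompts are close together. **(iii)** For every $k$, we construct an example that forces the rate $n^{-1/(8k-8)}$. **(iv)** We extend these results to non-linear prompts.

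**Organization.** Section 2 discusses earlier work. Section 3 expresses the model through cumulants, Section 4 states the results, and Section 5 lists what remains open. The proofs are in Appendix A.

**Notation.** For a finite measure $G$, let $M_G(x)=\int e^{p^\top x}dG(p)$. For a probability measure, $G^\circ$ is its translate with mean zero and $G_u$ is its projection on a unit vector $u$. On the line, $\kappa_j(G)$ is the $j$-th cumulant. The 1-Wasserstein distance is $W_1$. We write $[x^j]F$ for a Taylor coefficient at zero and $\|F\|_R=\max_{x\in\mathbb C,|x|\le R}|F(x)|$. The letter $C$ denotes absolute constants. Constants in $\lesssim$ may depend on the model class, including $k$ and $\beta$, but not on $n$, the scale $\delta$, or the unknown parameters.

## 2 Related Work

**Mixture of experts and attention.** The regression model is that of Diep et al. (2025), who build on Le et al. (2024). V. Nguyen et al. (2026) study gated attention from a similar viewpoint. Yan et al. (2025) obtain minimax rates for one trainable expert mixed with a frozen one. H. Nguyen et al. (2026) prove upper bounds for Gaussian MoE whose dependence on separation is governed by the number of experts. To our knowledge, no earlier result finds the uniform exponent for zero-initialized attention or exhibits its dependence on the bias range.

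**Minimax rates for finite mixtures.** Heinrich and Kahn (2018) distinguished pointwise from uniform rates and proved the rate $n^{-1/(4k-2)}$. Wu and Yang (2020) obtained $n^{-1/(4k)}$ for Gaussian mixtures with unknown common variance. We take from these works the method of matching moments and then shrinking the support. The reduction to one dimension follows Doss et al. (2023). The new task is to count how many cumulants of two atomic measures can be proportional.

**Zeros of exponential sums.** This count is a multiplicity problem for a sparse system, a type of problem that is largely open (see Mousseau, 2026). Counting terms gives the bound $k^2$. Our improvement combines a growth comparison in the style of Turán and Tijdeman (1971) with a logarithmic derivative, as in the Mason–Stothers theorem.

## 3 Zero-Initialized Attention meets Cumulants

Write $t=\tanh(\alpha)$ for the gate. The regression function of Diep et al. is
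$$f_{G,t}(x)=f_0(x)+t\sum_{j}\frac{\exp((\bar Bp_j)^\top x+b_j)}{\sum_{i}\exp((\bar Bp_i)^\top x+b_i)}\,\bar Cp_j .$$
The pre-trained output $f_0$ and the matrices $\bar B\in\mathbb R^{d\times d}$ and $\bar C\in\mathbb R^{d'\times d}$ are known. A common shift of the biases has no effect, so we normalize $G\propto\sum_je^{b_j}\delta_{p_j}$ to have mass one. Then
$$f_{G,t}(x)=f_0(x)+t\,\bar C\,(\nabla\log M_G)(\bar B^\top x).\tag{1}$$

In one dimension, the data therefore reveal the products $t\kappa_j(G)$. The gate plays the role of the index of an exponential dispersion model (Jørgensen, 1987). Suppose that
$$M_H(x)=M_G(x)^r+O(x^m)\qquad(x\to0).\tag{2}$$
After the prompts are multiplied by a small $\delta$, the parameters $(G,rt)$ and $(H,t)$ give regression functions at distance $O(\delta^m)$. We need to find how large $m$ can be when $r\ne1$.

## 4 Minimax Analysis of Prompts and Gating Factor

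### 4.1 Linear Prompts

**Problem setting.** We observe $n$ independent pairs with $Y_i=f_{G,t}(X_i)+\varepsilon_i$. Here $X_i\sim\mu$, the law $\mu$ has bounded support, and $\varepsilon_i$ is independent isotropic Gaussian noise of fixed positive variance.

For $k\ge2$ and $\beta\ge1$, let $\mathcal G_{k,\beta}$ consist of the measures $G$ with at most $k$ prompts, $\|p_j\|\le1$ and $|b_i-b_j|\le\beta$. Prompts may coincide. Every atom has mass at least $e^{-\Lambda}$, where
$$\Lambda:=\beta+\log k .$$
The gate lies in $\mathcal T=[t_0,(1+\eta)t_0]\subset(0,1)$, so it is bounded away from zero. The following assumption is needed only for upper bounds and identifiability.

**(A)** $\bar B$ is invertible, $\bar C$ is injective, and $\mu$ dominates a positive multiple of Lebesgue measure on a ball around the origin.

**Loss functions.** If all prompts equal $p$, only $tp$ is identifiable. We therefore measure the error of the centered prompts, and we estimate the gate under a lower bound on the diameter of the support:
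$$\mathcal R_n=\inf_{\widehat G}\sup_{\mathcal G_{k,\beta}\times\mathcal T}\mathbb E\,W_1(\widehat G^\circ,G^\circ),\qquad
\mathcal S_n(\delta)=\inf_{\widehat t}\sup_{\substack{\mathcal G_{k,\beta}\times\mathcal T\\ \operatorname{diam}G\ge\delta}}\mathbb E\,|\widehat t-t| .$$

All upper bounds below hold for least squares over $\mathcal G_{k,\beta}\times\mathcal T$. We start with a baseline that follows from known techniques.

**Proposition 4.1 (Known gate).** *If $\eta=0$ and (A) holds, then*
$$n^{-1/(4k-2)}\lesssim\mathcal R_n\lesssim(\log n/n)^{1/(4k-2)}.$$

The proof is in Appendix A.5. Our main result allows a small uncertainty in the gate.

**Theorem 4.2 (Learned gate).** *There are absolute constants $c_0,C_0>0$ with the following property. For $k\ge2$ and $\beta\ge1$, put*
$$m_-=2k-1+\lceil c_0\min(\Lambda,k)\rceil,\qquad m_+=\min\{k^2,\ 2k+\lceil C_0\Lambda\rceil\}.$$

*(a) For every $\eta>0$ and all sufficiently small $\delta>0$,*
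$$\mathcal R_n\gtrsim n^{-1/(2m_-)},\qquad \mathcal S_n(\delta)\gtrsim\min\{1,\delta^{-m_-}n^{-1/2}\}.$$

*(b) If $\eta\le1/(200\Lambda)$ and (A) holds, then*
$$\mathcal R_n\lesssim(\log n/n)^{1/(2m_+)},\qquad \mathcal S_n(\delta)\lesssim\delta^{-m_+}\sqrt{\log n/n}.$$

The proof is in Appendices A.2 and A.3. Both parts rest on the complex zeros of $M_G$, where $M_G^r$ branches although $M_H$ is entire. For (b), we find a zero within distance $O(\Lambda)$ of the origin and show that it is detected after $O(\Lambda)$ extra Taylor coefficients. For (a), we arrange many zeros along a closed curve so that their contributions to a block of coefficients cancel.

**Known gate versus learned gate.** For $\beta\le k$, both $m_-$ and $m_+$ equal $2k-1+\Theta(\beta+\log k)$. This has three consequences.

*(i)* For a fixed bias range, the gate costs $\Theta(\log k)$ extra moments.

*(ii)* For large $k$, widening the bias range from $1$ to $k$ strictly worsens the exponent, with the same short gate interval. With a known gate, it leaves the exponent unchanged.

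*(iii)* For $k=2$, the rate is $n^{-1/8}$ up to logarithms, compared with $n^{-1/6}$ for a known gate.

**The length of the gate interval.** The restriction on $\eta$ in (b) has the right order for $\beta\le k$ and large $k$. The laws $\mathrm{Bin}(j,\frac12)$ and $\mathrm{Bin}(j+1,\frac12)$ satisfy $M_H=M_G^{1+1/j}$. After a common rescaling, both belong to $\mathcal G_{k,\beta}$ if $2^{j+1}\le k$, by repeating prompts. They also belong to it if $j+2\le k$ and $2^{j+1}\le e^\beta$. Hence $\mathcal R_n\not\to0$ once $\eta\ge C/\Lambda$.

The next result shows that the loss can be large even for short prompts.

**Theorem 4.3 (Large bias range).** *For every $k\ge2$ and $\eta>0$ there is $\beta_0$ such that, for all $\beta\ge\beta_0$,*
$$\mathcal R_n\gtrsim n^{-1/(8k-8)}.$$

The proof is in Appendix A.4. Diep et al. use $k=10$ in their experiments. For that length and large $\beta$, uniform accuracy $\epsilon$ needs about $\epsilon^{-38}$ samples with a known gate. With a learned gate it needs at least order $\epsilon^{-72}$.

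This slowdown occurs in identifiable models. Suppose that (A) holds, $\eta<1/(k-1)$, $G$ is not a point mass, and $f_{G,t}=f_{H,s}$. Along a suitable line, $M_G$ has a complex zero, of multiplicity $1\le i\le k-1$. Since $M_H=M_G^{t/s}$ is entire, $it/s$ is an integer. This forces $t=s$ and $G=H$.

### 4.2 Non-Linear Prompts

Diep et al. also replace each $p_j$ by $\sigma(p_j)$. Identity (1) then holds for the law of the effective prompts $\sigma(p_j)$.

**Corollary 4.4.** *Suppose that $\sigma$ maps the prompt set onto a compact subset of $\mathbb R^d$ containing a ball around the origin. Then Proposition 4.1 and Theorems 4.2 and 4.3 hold for the effective prompts.*

Indeed, our lower bounds use only prompts near the origin, and our upper bounds apply to any compact prompt set. The corollary covers coordinatewise Tanh and Leaky-ReLU.

## 5 Conclusion and Limitations

Learning the gate changes the polynomial order of the worst-case sample complexity. For $1\le\beta\le k$, we have determined the increase in the exponent up to an absolute factor.

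That factor remains open, and our proof gives a very small $c_0$. We do not determine the exponent for $\beta\gg k$. The lower bounds use the biases in the model of Diep et al., so the bias-free case needs a separate argument. Finally, the hard instances have nearly coincident prompts, and we make no claim about how often trained adapters are of this kind.

## A Proofs

### A.1 Auxiliary Results

We use four known facts.

**(F1)** If two laws on $[-1,1]$ have at most $k$ atoms and their first $2k-1$ moments differ by at most $\epsilon$, their $W_1$ distance is at most $Ck\epsilon^{1/(2k-1)}$ (Wu and Yang, 2020, Proposition 1).

**(F2)** Laws on $\mathbb R^d$ with at most $k$ atoms satisfy $W_1(G,H)\le k^2\sqrt d\,\sup_uW_1(G_u,H_u)$ (Doss et al., 2023, Lemma 3.1).

**(F3)** If $g$ is entire and $g(0)=1$, then $|g(x)|\ge\|g\|_{2eR}^{-7}$ for $|x|\le R$, outside discs whose radii sum to at most $R/5$ (Levin, 1964, Chapter I, Theorem 11).

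**(F4)** Consider Gaussian regression over a class that is a sup-norm Lipschitz image of a bounded Euclidean set, or a finite union of such classes. Least squares satisfies $\mathbb E\|\widehat f-f\|_{L^2(\mu)}^2\lesssim\log n/n$ uniformly over the class (the entropy bounds in Wainwright, 2019, Chapters 13–14).

Given exponents $\xi_1,\dots,\xi_\nu\in[-P,P]$, let $\mathcal E$ be the kernel of $\prod_i(\partial_x-\xi_i)$. For $0\le j<\nu$, let $\varphi_j\in\mathcal E$ be the solution with $\varphi_j=x^j+O(x^\nu)$. Define
$$I\psi=\sum_{j<\nu}([x^j]\psi)\,\varphi_j .$$

**Lemma A.1.** *The Taylor coefficients of $\varphi_j$ are polynomials in the exponents, and $|[x^{j+h}]\varphi_j|\le(9P)^h/h!$. Consequently every $E\in\mathcal E$ satisfies*
$$|E(x)|\le e^{9P|x|}\sum_{j<\nu}|[x^j]E|\,|x|^j.\tag{3}$$
*If $\nu$ is even and the multiset of exponents is symmetric about zero, then $\varphi_j/x^j$ is even and $|[x^{j+2h}]\varphi_j|\le(15P^2/\nu)^h/h!$.*

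*Proof.* Put $\Pi(\tau)=\prod_i(1-\xi_i\tau)$, and let $\Pi_j$ be its truncation to degrees below $\nu-j$. The differential equation gives
$$\sum_m\varphi_j^{(m)}(0)\tau^m=j!\,\tau^j\,\Pi_j(\tau)/\Pi(\tau).$$
The series $\Pi_j/\Pi$ is dominated coefficientwise by $(1-P\tau)^{-2\nu}$, and in the symmetric case by $(1-P^2\tau^2)^{-\nu}$. Only degrees $m\ge\nu$ need checking. For those, use $m!/j!\ge(m/e)^{m-j}$ together with
$$\binom{2\nu+h-1}{h}\le\frac{(3m)^h}{h!},\qquad\binom{\nu+h-1}{h}\le\frac{(2m)^h}{h!}\qquad(h\le m).\qquad\square$$

In the lower bounds we allow positive measures of any total mass. Normalizing both measures preserves (2).

**Lemma A.2.** *Fix $p_1<\dots<p_k$, and let $G=\sum_iw_i\delta_{p_i}$, with $w$ in a compact set of positive vectors. For $r$ near $1$ there is a positive $k$-atomic measure $H$, smooth in $(w,r)$ and equal to $G$ at $r=1$, that satisfies (2) with $m=2k$. Let $I$ correspond to the exponents $p_1,p_1,\dots,p_k,p_k$. Then, uniformly in $w$ and in complex $x$ near zero,*
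$$\frac{M_G^r-M_H}{r-1}\longrightarrow(1-I)(M_G\log M_G)\qquad(r\to1).$$

*Proof.* Consider the map from positive weights and ordered atoms to the moments of orders $0,\dots,2k-1$. It is injective by the Vandermonde determinant, and its Jacobian is nonsingular by the confluent Vandermonde determinant. It is therefore a diffeomorphism onto an open set. Apply its inverse to the first $2k$ derivatives of $M_G^r$ at zero to obtain $H$. At $r=1$, the function $\partial_rM_H$ lies in the span of the $e^{p_ix}$ and $xe^{p_ix}$, and agrees with $M_G\log M_G$ up to $O(x^{2k})$. Hence it equals $I(M_G\log M_G)$. $\square$

**Lemma A.3.** *Let $G,H$ be laws on $\mathbb R$ with exactly $k$ atoms and weight ratios at most $e^\beta$. Suppose that (2) holds with $1\le r\le1+\eta$, and that $G^\circ\ne H^\circ$. Then $\mathcal R_n\gtrsim n^{-1/(2m)}$. The condition $G^\circ\ne H^\circ$ is automatic if $r>1$ and $m\ge3$.*

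*Proof.* Multiply the atoms by a small $\delta$, place them on the first axis, and use the gates $rt_0$ and $t_0$. Put $\chi=r\log M_G-\log M_H=O(x^m)$. By (1), the regression functions differ by
$$t_0\,\delta\,\chi'\big(\delta(\bar B^\top x)_1\big)\,\bar Ce_1=O(\delta^m).\tag{4}$$
The Kullback–Leibler divergence between the sample laws is $O(n\delta^{2m})$, and the targets are at distance $\delta W_1(G^\circ,H^\circ)$. Apply Le Cam's two-point bound with $\delta\asymp n^{-1/(2m)}$. For the last claim, note that $\kappa_2(H)=r\kappa_2(G)$. $\square$

### A.2 Proof of Theorem 4.2(a)

We construct pairs that satisfy (2) with $m\ge m_-$, for all $r$ close to $1$.

**Choice of constants.** We choose a small absolute $\theta>0$ and put $K=\theta^{-8/\theta}$. We then choose $\theta'\le1/50$ small in terms of $\theta$, and finally a large $k_0$. For $k<k_0$, taking $c_0\le1/k_0$ gives $m_-=2k$, and Lemma A.2 with equal weights supplies the pairs. Assume from now on that $k\ge k_0$.

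Let $J$ be the largest odd integer not exceeding $\min(\Lambda/50,\theta'k)$. Let $N$ be the largest multiple of $4$ not exceeding $\theta J$. Put
$$\nu=2k,\qquad l=N/4,\qquad\rho=12\sqrt N,\qquad\epsilon=\theta^{J/2}.$$
For large $k_0$,
$$N\ge\max(4,\theta J/2),\qquad\nu\le e^{100J},\qquad l\ge\theta\theta'\min(\Lambda,k)/16.$$
It therefore suffices to reach $m=\nu+l$.

In this proof, $C$ does not depend on $\theta$ or $\theta'$. Call a quantity *negligible* if its modulus is at most $(C\theta)^J$. Multiplication by $C^J$ or by a fixed power of $\nu$ preserves negligibility. The numbers $\epsilon^2$ and $K^{-N/4}$ are negligible, and so is $2^{-\nu}$ for small $\theta'$.

**Step 1 - A power series with a gap.** Let $q$ be a nearest integer to $\nu/N$. For small $\theta'$ we have $q\ge13$. For $\omega\in[\pi/2,2\pi/3]$, define
$$Q(y)=1-2y\cos\omega+y^2,\qquad1+\log Q=\sum_{j\ge0}\lambda_jy^j,\qquad Q\log Q=\sum_{j\ge1}c_jy^j.$$
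The coefficients of $Q$ lie in $[0,1]$. Also $\lambda_j=-2\cos(j\omega)/j$ for $j\ge1$, and $|c_j|\le6$.

When $(q-1)\omega=\pi/2+i\pi$ for an integer $i$, we have
$$c_q=2(-1)^i\sin\omega\,\Big(\frac1q-\frac1{q-2}\Big).$$
The interval contains two consecutive such values of $\omega$. We can therefore fix $\omega$ with $c_q=0$.

Since $|\cos((q-1)\omega)|+|\cos((q-2)\omega)|\ge\sin\omega\ge\sqrt3/2$, we can also fix $q_0\in\{q-1,q-2\}$ with $|\lambda_{q_0}|\ge1/\nu$. Note that $N/2\le\nu-q_0N\le5N/2$.

Introduce the coordinate
$$z=\frac x\rho\,e^{-x^2/(2\nu)},\qquad\text{so that}\qquad e^{x^2/2}z^\nu=(x/\rho)^\nu.\tag{5}$$
The map $v\mapsto ve^{-v^2/2}$ has derivative $1$ at zero, and $K^2\rho^2/\nu$ is small by the choice of $\theta'$. Hence (5) has a holomorphic inverse on a neighborhood of $|z|\le K$. On this disc, $|x|\le2\rho|z|$ and $|x|^2\le\nu/100$.

For $a\in[-\epsilon,\epsilon]^l$, put
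$$u_a=z^{\nu-q_0N}\sum_{i=0}^{l-1}a_i(x/\rho)^i,\qquad g_a=Q(z^N)+u_a.$$

**Step 2 - Realization by a positive measure.** Let $\gamma$ be the standard Gaussian law and $\mathrm{He}_j$ its monic Hermite polynomials. Their zeros lie in $[-2\sqrt j,2\sqrt j]$. The formula $\mathrm{He}_j(y)=\mathbb E(y+\mathrm iZ)^j$, with $Z\sim\gamma$, gives $|\mathrm{He}_j(y)|\le(|y|+\sqrt j)^j$ on $\mathbb C$.

The function $e^{x^2/2}g_a$ is a combination of at most $l+3$ terms $(x/\rho)^je^{\tau x^2/2}$, with coefficients in $[-1,1]$, $j\le3N$ and $1-3N/\nu\le\tau\le1$. Each term equals $\int e^{xy}D_{j,\tau}(y)\,d\gamma(y)$, where
$$D_{j,\tau}(y)=\rho^{-j}\tau^{-(j+1)/2}\,\mathrm{He}_j(y/\sqrt\tau)\,e^{-(1/\tau-1)y^2/2}.$$
For complex $y$,
$$|D_{j,\tau}(y)|\le\sqrt2\Big(\frac{2|y|+\sqrt{2j}}\rho\Big)^j\big|e^{-(1/\tau-1)y^2/2}\big|\le\sqrt2\,e^{\sqrt N|y|/2+3N|y|^2/\nu}\le e^{J+\theta|y|^2}.\tag{6}$$
Let $D_a$ be the corresponding combination, so that $e^{x^2/2}g_a=\int e^{xy}D_a\,d\gamma$.

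For $j\in\{N,2N\}$, the function $D_{j,\tau}$ is even, and it is positive for real $|y|>2\sqrt j$. On the remaining interval, the first bound in (6) is at most $\sqrt2(2/3)^j$. Thus $D_0$ is even and $D_0\ge1/2$ on $\mathbb R$.

Let $\gamma_J=\sum_{j=1}^J\pi_j\delta_{y_j}$ be the Gauss–Hermite rule. It is symmetric, $|y_j|\le2\sqrt J$, and
$$1/\pi_j=\sum_{i<J}\mathrm{He}_i(y_j)^2/i!\le e^{9J}.$$
At its nodes, (6) gives $D_0\le e^{2J}$ and $|D_a-D_0|\le l\epsilon e^{2J}\le1/100$. Define
$$v_j(a)=\pi_jD_a(y_j)>0,\qquad M_a(x)=\sum_jv_j(a)e^{y_jx}.$$

We now bound the quadrature error. For $|x|\le4\rho$, we have $|xy|\le\theta|y|^2+576J$, and hence $|e^{xy}D_a(y)|\le C^Je^{2\theta|y|^2}$. By Cauchy's estimate, the coefficient of $y^{2j}$ in this function is at most $C^J(2e\theta/j)^j$ in modulus.

The laws $\gamma_J$ and $\gamma$ share all odd moments and all moments of order below $2J$. The remainder formula for Gauss quadrature gives
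$$0\le\int y^{2j}d\gamma_J\le\int y^{2j}d\gamma\le j^j.$$
The error is therefore at most $C^J\sum_{j\ge J}(2e\theta)^j$. Since also $|e^{-x^2/2}|\le C^J$, we obtain
$$M_a=e^{x^2/2}(g_a+\zeta_a),\qquad\zeta_a\text{ negligible on }|z|\le2.\tag{7}$$

**Step 3 - Meeting the bias constraint.** We split the atom at $y_j$ into $k_j\ge1$ equal parts, with $\sum_jk_j=k$. The integers $k_j$ are symmetric and independent of $a$. The normalized weights $\bar v_j=v_j(0)/\sum_iv_i(0)$ are symmetric and at least $e^{-12J}$. There are two cases.

- If $\beta\ge\log k$, then $J\le\beta/25$. Take $k_j\in\{\lfloor k/J\rfloor,\lceil k/J\rceil\}$, which can be done symmetrically because $J$ is odd. At $a=0$, the weight ratios are at most $2e^{12J}\le e^{\beta-1/2}$.
- If $\beta<\log k$, then $J\le(\log k)/25$ and $k\bar v_j\ge\sqrt k$. Take $k_j=\lfloor k\bar v_j\rfloor$ away from the central node, and give the rest to the center. Then $k_j=k\bar v_j(1+O(J/\sqrt k))$. At $a=0$, the ratios are at most $e^{1/2}\le e^{\beta-1/2}$.

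Varying $a$ changes each weight by at most 2%. All weight ratios therefore stay below $e^{\beta-1/4}$.

**Step 4 - Isolating the linear term.** Let $I$ correspond to the exponents $y_j$, each repeated $2k_j$ times. For $0\le s<l$, define
$$\mathcal L_s\psi=\rho^{\nu+s}[x^{\nu+s}](\psi-I\psi)=\rho^{\nu+s}[x^{\nu+s}](\psi U_s),$$
where
$$U_s(x)=1-\sum_{j<\nu}([x^{\nu+s}]\varphi_j)\,x^{\nu+s-j}.$$
The symmetric case of Lemma A.1 gives $|U_s(x)|\le e^{60J|x|^2/\nu}$. Changing variables by (5) in Cauchy's formula yields
$$\mathcal L_s(e^{x^2/2}g)=[z^{\nu+s}](gV_s),\qquad V_s=\frac{e^{-sx^2/(2\nu)}U_s(x)}{1-x^2/\nu}.\tag{8}$$
We have $|V_s|\le C^J$ on $|z|\le K$, so $|[z^j]V_s|\le C^JK^{-j}$.

Abbreviate $Q(z^N)$ by $Q$. On $|z|\le e^{-1/\nu}$, for small $\theta$,
$$|Q|\ge(1-e^{-N/\nu})^2\ge\nu^{-2},\qquad|1+\log Q|\le2\nu,\qquad|u_a+\zeta_a|\le C^J\epsilon\le|Q|/2.$$
On this disc, (7) and Taylor's formula give
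$$M_a\log M_a=e^{x^2/2}\Big[\tfrac{x^2}2(g_a+\zeta_a)+Q\log Q+(1+\log Q)u_a+T_a\Big].$$
The remainder $T_a=(1+\log Q)\zeta_a+O(|u_a+\zeta_a|^2/|Q|)$ is holomorphic and negligible. We apply (8) to the four terms in turn.

1. The first term is at most $C^J$ on $|z|\le2$. Its contribution is at most $C^J2^{-\nu}$, which is negligible.

2. In $Q\log Q=\sum_jc_jz^{jN}$, the terms with $j>q$ have degree above $\nu+s$ and contribute zero. The term $j=q$ vanishes by Step 1. For $j<q$ we have $\nu+s-jN\ge N/2$. The total contribution is at most $C^JK^{-N/2}$, which is negligible.

3. In $(1+\log Q)u_a=\sum_j\lambda_jz^{jN}u_a$, the terms with $j>q_0$ contribute zero. Since $|\sum_ia_i(x/\rho)^i|\le l(2K)^{N/4}$ on $|z|\le K$, the terms with $j<q_0$ contribute at most $C^JK^{-3N/4}$, which is negligible. By (5), the term $j=q_0$ contributes exactly
$$\lambda_{q_0}\,\mathcal L_s\Big(\sum_ia_i(x/\rho)^{\nu+i}\Big)=\lambda_{q_0}a_s.$$

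4. The contribution of $T_a$ is negligible, because Cauchy's estimate on $|z|=e^{-1/\nu}$ loses only the factor $e^{(\nu+s)/\nu}\le e^2$.

Put $\Phi(a)=\lambda_{q_0}^{-1}\big(\mathcal L_s(M_a\log M_a)\big)_{s<l}\in\mathbb R^l$. For small $\theta$, we have shown that
$$\|\Phi(a)-a\|_\infty\le(C\theta)^J\le\epsilon/3\qquad\text{on }[-\epsilon,\epsilon]^l.$$

**Step 5 - Application of Brouwer's theorem.** Move the $k$ atoms to distinct nearby positions that do not depend on $a$, and call the resulting measure $G_a$. Update $M_a$ and $I$ accordingly. By Lemma A.1, $\Phi$ is jointly continuous in $a$ and the positions. A small enough move changes it by at most $\epsilon/3$.

Let $H_{a,r}$ be the measure from Lemma A.2, and set
$$\Phi_r(a)=\Big(\frac{\rho^{\nu+s}\,[x^{\nu+s}](M_{G_a}^r-M_{H_{a,r}})}{\lambda_{q_0}(r-1)}\Big)_{s<l}.$$
For all $r>1$ close to $1$, this map is uniformly within $\epsilon/3$ of $\Phi$, and $H_{a,r}$ has weight ratios at most $e^\beta$. The continuous map $a\mapsto a-\Phi_r(a)$ then sends the cube into itself. At a fixed point, $\Phi_r(a)=0$, which is (2) with $m=\nu+l$. Lemma A.3 gives the bound on $\mathcal R_n$.

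**Step 6 - The gate.** For every $k\ge2$, our pairs come from Lemma A.2 with fixed atoms for $G$ and weights in a compact set. As $r\downarrow1$, their supports stay bounded and their diameters stay bounded below. Moreover, $\chi=r\log M_G-\log M_H$ is $O(r-1)$ on a fixed complex disc.

Since $\chi$ vanishes to order at least $m_-$, Schwarz's lemma gives $|\chi'(x)|\lesssim(r-1)|x|^{m_--1}$ near zero. Multiply the atoms by a fixed multiple of $\delta$, so that both diameters are at least $\delta$. By (4), the divergence between the sample laws is $\lesssim n(r-1)^2\delta^{2m_-}$. Take $r-1$ to be a small multiple of $\min\{1,\delta^{-m_-}n^{-1/2}\}$ and apply Le Cam's bound. $\square$

### A.3 Proof of Theorem 4.2(b)

We first prove an inequality on the line. Let $G,H$ be centered laws on $[-1,1]$ with at most $k$ atoms. Suppose that $G$ has mass at least $e^{-\Lambda}$ at $1$ or at $-1$, and that $|r-1|\le1/(200\Lambda)$. We claim that
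$$|r-1|+\max_{j<2k}\Big|\int y^j\,d(G-H)\Big|\lesssim\max_{2\le j\le m_+}|r\kappa_j(G)-\kappa_j(H)|.\tag{9}$$
Put $M=M_G$, $\widetilde M=M_H$, $E=\widetilde M-M$ and $F=rM'\widetilde M-M\widetilde M'$. The functions $M$ and $\widetilde M$ and their derivatives are bounded by $e^{|x|}$.

**Step 1 - A zero near the origin.** Suppose that $M$ has no zero in $|x|\le R_0=17\Lambda$. There, $\log M$ has real part at most $R_0$ and vanishes to second order at zero. Carathéodory's inequality gives $|[x^j]\log M|\le2R_0^{1-j}$, and hence $|\log M(\pm2\Lambda)|\le8\Lambda/15$. But the extreme atom gives $\log M\ge\Lambda$ at one of these two points. So $M$ has a zero in $|x|\le17\Lambda$.

Apply (F3) to $M\widetilde M$ with radius $36\Lambda$. The exceptional discs have total diameter less than $18\Lambda$. Hence there is $R\in[18\Lambda,36\Lambda]$ such that
$$|M|,\ |\widetilde M|\ge e^{-C\Lambda}\qquad\text{on }|x|=R.$$
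Let $Z$ and $\widetilde Z$ count the zeros of $M$ and $\widetilde M$ inside this circle. Jensen's formula gives $1\le Z\le eR<100\Lambda$.

**Step 2 - The argument principle.** We have
$$\frac1{2\pi\mathrm i}\oint_{|x|=R}\frac F{M\widetilde M}\,dx=(r-1)Z+(Z-\widetilde Z).$$
The first term has modulus at most $1/2$, and the second is an integer. The sum therefore has modulus at least $|r-1|Z\ge|r-1|$, which gives
$$|r-1|\le e^{C\Lambda}\|F\|_R.\tag{10}$$

Next, integrate $(\widetilde M/M)'=((r-1)M'\widetilde M-F)/M^2$ along the circle. This gives a constant $c$ with $\|\widetilde M-cM\|_R\le e^{C\Lambda}\|F\|_R$. Evaluation at zero bounds $|1-c|$ by the same quantity. Therefore
$$\|E\|_R\le e^{C\Lambda}\|F\|_R.\tag{11}$$

**Step 3 - Growth comparison.** Both $E$ and $E'$ have at most $2k$ exponents, all in $[-1,1]$. By (3), Cauchy's estimate and $k\le e^\Lambda$,
$$\|E\|_{eR}+\|E'\|_{eR}\le e^{2k+C\Lambda}\|E\|_R.$$
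Since $F=(r-1)M'\widetilde M+M'E-ME'$, the bounds (10) and (11) yield
$$\|F\|_{eR}\le e^{2k+C\Lambda}\|F\|_R.$$
For $m=2k+\lceil C_0\Lambda\rceil$ with $C_0$ large, it follows that
$$\sum_{j\ge m}|[x^j]F|\,R^j\le2e^{-m}\|F\|_{eR}\le\tfrac12\|F\|_R.$$
Thus $\|F\|_R\lesssim\max_{j<m}|[x^j]F|$. The same bound holds with $m=k^2$ by (3), because $F$ has at most $k^2$ exponents. Finally,
$$F=M\widetilde M\sum_{j\ge2}\big(r\kappa_j(G)-\kappa_j(H)\big)\frac{x^{j-1}}{(j-1)!}.$$
So the right side of (9) controls $\|F\|_R$. The claim follows from (10) and (11).

**Step 4 - From regression error to cumulants.** Now let $(G,t)$ and $(H,s)$ lie in $\mathcal G_{k,\beta}\times\mathcal T$, and put $\Delta=\|f_{G,t}-f_{H,s}\|_{L^2(\mu)}$. For a unit vector $u$, define
$$F_u=tM_{G_u}'M_{H_u}-sM_{G_u}M_{H_u}'.$$
By (1), (A) and polar coordinates, there is a fixed $x_0>0$ such that
$$\int_{S^{d-1}}\int_0^{x_0}F_u(x)^2x^{d-1}\,dx\,du\lesssim\Delta^2.$$

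Each $F_u$ lies in a space $\mathcal E$ with $k^2$ exponents in $[-2,2]$. The Gram matrix of its basis $\varphi_j$, for the inner integral, is positive definite and continuous in the exponents. By compactness, its smallest eigenvalue is bounded below uniformly.

The inner integral thus controls the squares of the first $k^2$ coefficients of $F_u$, and hence the squares of $t\kappa_j(G_u)-s\kappa_j(H_u)$ for $j\le k^2$. These differences are homogeneous polynomials in $u$. Equivalence of norms in finite dimension gives
$$\sup_u\max_{j\le k^2}|t\kappa_j(G_u)-s\kappa_j(H_u)|\lesssim\Delta.\tag{12}$$

**Step 5 - Rescaling.** Let $\delta_u\le2$ be the largest modulus of an atom of $G_u^\circ$ or $H_u^\circ$. If $\delta_u=0$, these laws coincide. Otherwise, divide their atoms by $\delta_u$ and apply (9) with $r=t/s$, exchanging the two parameters if necessary. Centering leaves cumulants of order at least two unchanged. So (12) and (F1) give
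$$|t-s|\lesssim\Delta\,\delta_u^{-m_+},\qquad W_1(G_u^\circ,H_u^\circ)\lesssim\delta_u\min\big\{1,(\Delta\delta_u^{-m_+})^{1/(2k-1)}\big\}\le\Delta^{1/m_+}.$$
By (F2), $W_1(G^\circ,H^\circ)\lesssim\Delta^{1/m_+}$. If $\operatorname{diam}G\ge\delta$, some direction has $\delta_u\ge\delta/2$, so $|t-s|\lesssim\Delta\delta^{-m_+}$. Take $(H,s)$ to be the least-squares estimator, and apply (F4) and Jensen's inequality. $\square$

### A.4 Proof of Theorem 4.3

Fix $r\in(1,2)$ with $r\le1+\eta$, and put $D=2k-2$.

**Step 1 - Two positive series.** For $j\ge2$, the coefficient $\binom rj$ has sign $(-1)^j$. Hence
$$\frac{(1+u)^r-(1-u)^r}{2r}=u-\sum_{j\ge1}h_ju^{2j+1},\qquad h_j>0.$$
Its local inverse $A(z)$ is odd and satisfies $A=z+\sum_jh_jA^{2j+1}$. All odd coefficients of $A$ are therefore positive. The odd part of $(1+A)^r$ is $rz$ by construction, so
$$(1+A)^r=rz+\sum_{j\ge0}\binom r{2j}A^{2j}.$$
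All even coefficients on the right are positive. Truncation gives positive numbers $w_0,\dots,w_{D-1}$ and a real number $c$ such that
$$\Big(1+\sum_{j<D,\ j\text{ odd}}w_jz^j\Big)^r-\Big(rz+\sum_{j<D,\ j\text{ even}}w_jz^j\Big)=cz^D+O(z^{D+1}).\tag{13}$$
Each of the two polynomials in parentheses has exactly $k$ terms.

**Step 2 - Doubling the order of contact.** For $a,a'\in\mathbb R^D$ and small $\epsilon$, define
$$T_j(x)=w_j\epsilon^j\exp\big(jx+\epsilon^{D-j}(a_j+a_j'x)\big),\qquad0\le j<D,$$
$$M=1+\sum_{j\text{ odd}}T_j,\qquad\widetilde M=r\epsilon e^x+\sum_{j\text{ even}}T_j.$$
We have $T_j=w_j(\epsilon e^x)^j+\epsilon^Dw_j(a_j+a_j'x)e^{jx}+O(\epsilon^{D+1})$. By (13) with $z=\epsilon e^x$, the function $\epsilon^{-D}(M^r-\widetilde M)$ extends analytically to $\epsilon=0$, where it equals
$$ce^{Dx}+r\sum_{j\text{ odd}}w_j(a_j+a_j'x)e^{jx}-\sum_{j\text{ even}}w_j(a_j+a_j'x)e^{jx}.$$

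By the confluent Vandermonde determinant, the first $2D$ Taylor coefficients of this expression are an invertible affine function of $(a,a')$. They therefore have a nondegenerate common zero. The implicit function theorem continues this zero to small $\epsilon>0$, giving
$$\widetilde M=M^r+O(x^{4k-4}).$$
Fix such a small $\epsilon$. Then $M$ and $\widetilde M$ come from positive measures with exactly $k$ atoms each. Choose $\beta_0\ge1$ so that $e^{\beta_0}$ bounds their weight ratios, and apply Lemma A.3. $\square$

### A.5 Proof of Proposition 4.1

When $t=s$, inequality (12) controls the differences of the first $2k-1$ cumulants of every projection, and hence those of the centered moments. The upper bound follows from (F1), (F2) and (F4).

For the lower bound, let $G$ be uniform on $k$ distinct real points. The moment map in the proof of Lemma A.2 is open. Hence there is a nearby $k$-atomic law $H\ne G$ with the same moments up to order $2k-2$. The means agree, so $G^\circ\ne H^\circ$. Apply Lemma A.3 with $r=1$ and $m=2k-1$. $\square$
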